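# On Membership Patterns and the Uniqueness of Symmetric Nonnegative Matrix Factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixed membership stochastic blockmodel (MMSB) with a diagonal interaction matrix, one pure node per community makes the symmetric nonnegative matrix factorization (SNMF) of the probability matrix unique. This condition depends on who belongs to which community, but not on how strongly. We ask how much overlap a guarantee of this kind can tolerate, and show that the answer is half of the communities.

Let each node belong to $s\ge2$ of the $K$ communities, chosen at random, and let an adversary then choose the weights. If $2s<K$, every SNMF agrees with the true one on all but $\mathrm{poly}(K)$ nodes, however large the network. This is false as soon as $2s\ge K$. If instead each node joins each community with probability $p\le1/2$, then $O(K^3/p)$ nodes make the SNMF unique for almost every choice of weights. For $p>1/2$, exponentially many nodes are needed.

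These guarantees cover models in which there are no pure nodes, the sufficiently scattered condition fails, and the probability matrix has no zero entry. We also prove a stability bound, which shows that least-squares SNMF is consistent in such models.

## 1 Introduction

The MMSB [1] is a standard model for networks with overlapping communities. Node $i\in[n]$ carries a probability vector $\theta_i$ over $K\ge2$ communities, and these vectors are the rows of a matrix $\Theta$. Edges are independent, with
$$A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(P_{ij}),\qquad P=\rho\,\Theta B\Theta^T .$$
We take $B=\mathrm{diag}(\beta_1,\dots,\beta_K)$, with smallest entry $\beta_{\min}>0$ and largest entry $1$. Then
$$P=WW^T,\qquad W=\sqrt\rho\,\Theta B^{1/2}\ge0 .$$

Mao, Sarkar and Chakrabarti [19] proved that $W$ is the only SNMF of $P$ if every community has a *pure* node, one that belongs to no other community. Their hypothesis concerns only the positions of the nonzero entries of $\Theta$. The values of those entries, and the strengths $\beta_a$, are arbitrary. In many networks, however, nobody belongs to just one community. Can the positions alone still force uniqueness?

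### 1.1 Prior work

Known results fall into three groups.

**Pure nodes:** Conditions of this type go back to Donoho and Stodden [10]. If $B$ is unrestricted and the entries of $\rho B$ lie in $(0,1)$, pure nodes are necessary for identifiability [20]. The recent uniqueness criterion of Wang and Yuan [23] for nonnegative tensors reduces, for matrices, to pure rows in both factors. Krone and Kubjas [15] characterize infinitesimal rigidity of SNMF. The conditions that they derive on the zero pattern are necessary ones.

**Conditions on the weights:** The standard replacement for pure nodes is the sufficiently scattered condition of Huang, Sidiropoulos and Swami [14], applied to MMSB by Huang and Fu [13]. It requires the cone of the rows to contain $\{x:\sum_a x_a\ge\sqrt{K-1}\,\|x\|_2\}$, and it depends on the weights. For example, it fails if every $\theta_{iK}\le1/K$, since the cone then misses $(0,1,\dots,1)$. Tensor methods [3] avoid pure nodes by assuming Dirichlet weights.

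**Restricted factorizations:** Chen, Song, Tao and Zhang [7] recover a random *binary* $W$ with $s$ ones per row, an average-case hypergraph version of Whitney's theorem on line graphs [25]. This is the closest model to ours. Their method reads the supports from the zeros of $P$, and its analysis uses $K\gtrsim s^2$. Kueng and Tropp [16] also treat binary factors. Dictionary learning results such as [8] prove uniqueness among *sparse* factorizations. We allow arbitrary weights, $s$ proportional to $K$, and every nonnegative competitor.

### 1.2 Problem Statement and Contributions

Call the positions of the nonzero entries of $W$ its *pattern*. We study two problems.

**Problem 1:** *How many communities can each node join, if the pattern alone is to force uniqueness of the SNMF?*

**Problem 2:** *How many nodes does this take, and does the conclusion survive when we observe $A$ in place of $P$?*

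The second problem is the harder one. There are exponentially many possible supports. When they have size proportional to $K$, a random network of polynomial size has no two nodes with disjoint supports, so $P$ has no zeros to exploit.

**An exact threshold:** For supports of size $s\ge2$, the pattern consisting of all $s$-sets forces uniqueness if and only if $2s<K$.

**Polynomially many nodes:** Below this threshold, a random pattern determines all but $\mathrm{poly}(K)$ rows, simultaneously for all weights. For almost all weights it determines every row. The latter result extends to unbalanced communities and to factorizations with extra columns.

**Provable guarantees:** Under a quantitative form of "almost all", least-squares SNMF estimates $\Theta$ and $\rho B$ with relative error of order $(\rho n)^{-1/2}$. The dependence on all other parameters is polynomial.

The proofs are in the appendix.

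## 2 Identifiability and Uniqueness

Throughout, $C$ and $c$ denote positive absolute constants. Memberships are row vectors, $\|\cdot\|$ is the Euclidean or operator norm, and $M_+$ and $M_-$ are entrywise positive and negative parts.

**Definition 2.1.** The *pattern* of a nonnegative $n\times K$ matrix $W$ is the list $S_1,\dots,S_n\subseteq[K]$ of the supports of its rows. The *weights* are its positive entries, and "almost every" refers to Lebesgue measure on them. Node $i$ is a *member* of $a$ if $a\in S_i$.

**Definition 2.2.** An *SNMF* of $P=WW^T$ is a nonnegative $n\times K$ matrix $X$ with $XX^T=P$. It is *unique* if every such $X$ equals $W\Pi$ for a permutation matrix $\Pi$.

If $W$ has rank $K$, uniqueness implies identifiability among MMSBs with diagonal $B$. Indeed, the equation $Wv=\mathbf 1$ determines $v_a=(\rho\beta_a)^{-1/2}$, and $\Theta=W\mathrm{diag}(v)$.

We let $s$ be the largest allowed support size, and put
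$$H=K^2s\log(eK/s)\le K^3 .$$

**Uniqueness for all weights.** Two memberships per node can already destroy uniqueness. The matrices
$$\frac12\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix}\qquad\text{and}\qquad\frac16\begin{bmatrix}4&1&1\\1&4&1\\1&1&4\end{bmatrix}$$
give the same $P$. The first is the matrix in the non-identifiability example of [19]. With five communities and all pairs represented, no such example exists.

**Theorem 2.1 (All weights).** Let $s\ge2$, $2s<K$ and $\kappa=K/(K-2s)$.

(a) If every $s$-subset of $[K]$ is the support of some node, the SNMF is unique for every choice of weights. The other nodes may have any supports.

(b) Let $S_1,\dots,S_n$ be independent uniform $s$-subsets. With probability at least $1-2e^{-H}$, the following holds for every choice of weights and every SNMF $X$. After a permutation of columns, $X$ and $W$ differ in at most $C\kappa^2K^2H$ rows.

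The bound in (b) does not depend on $n$. It is $O(K^5)$ for $s\le0.49K$, and $O(K^7)$ even when $K=2s+1$. No rank or conditioning assumption is made.

**Uniqueness for almost all weights.** Discarding a null set of weights removes the exceptional rows. It also lets us treat much more general supports.

**Definition 2.3.** A law $\mu$ on nonempty subsets of $[K]$ is *$\gamma$-separating* if, for all $a\ne b$, there is a random pair of disjoint sets $S\ni a$ and $S'\ni b$ whose marginal laws are both at most $\mu/\gamma$.

Here are three examples. In the first two, $S$ has law $\mu$ conditioned on containing $a$ but not $b$, and $S'$ is defined symmetrically.

- The uniform law on $s$-sets, with $2s\le K$, is $s/(2K)$-separating. Complete $\{a\}$ and $\{b\}$ by uniformly chosen disjoint $(s-1)$-subsets of the other communities.
- Suppose a node joins each community $k$ independently with probability $p_k\le1/2$, conditioned on joining at least one. This law is $(\min_k p_k/2)$-separating. Put each $k\notin\{a,b\}$ in $S$, in $S'$ or in neither, with probabilities $p_k$, $p_k$ and $1-2p_k$.
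- A mixture that gives weight $t$ to a $\gamma$-separating law is $t\gamma$-separating, whatever its other components.

**Theorem 2.2 (Almost all weights).** Let $S_1,\dots,S_n$ be independent draws from a $\gamma$-separating law on sets of size at most $s$. Each of the following holds with probability at least $1-e^{-H}$.

(a) If $n\ge CH/\gamma$, then for almost every choice of weights, $W$ has rank $K$ and the SNMF is unique.

(b) If $n\ge CK^3s\log(eK)/\gamma$, then for almost every choice of weights, extra columns give nothing new. That is, if $X\ge0$ has any number of columns and $XX^T=P$, each column of $X$ is a multiple of a column of $W$.

This is stronger than uniqueness with high probability under a fixed distribution of weights. Uniqueness can hold on one open set of weights and fail on another, and the theorem rules out every open set of failures.

**Sharpness.** In each part of the next theorem, both factors can be taken row-stochastic. They then define two MMSBs with $B=I$ and the same $P$.

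**Theorem 2.3 (Failure of uniqueness).**

(a) Suppose $|S_i|>K/2$ for all $i$. For a nonempty open set of weights, $P$ has an SNMF with no zero entry. It differs from every $W\Pi$ in every row with $S_i\ne[K]$.

(b) Suppose $K=2s\ge4$ and all weights equal $1/s$. If the pattern consists of all $s$-sets, the SNMF is not unique. If the $S_i$ are independent uniform $s$-sets, then with probability at least $1-K!\,e^{-n/72}$ some SNMF differs from every $W\Pi$ in at least $n/4$ rows.

(c) Suppose $S_1$ splits into two nonempty parts that both meet every other $S_i$, and no two communities have the same members. Then the SNMF is not unique for some weights.

Parts (a) and (b) show that the condition $2s<K$ in Theorem 2.1 is exact. For uniform supports of size $\lfloor pK\rfloor$ with $p\in(0,1)$ fixed, a union bound shows that the hypothesis of (c) holds with high probability when $K\le n\le e^{cp^2K}$. So at polynomial sizes one must allow either exceptional rows or exceptional weights.

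**Corollary 2.4.** Fix $p\in(0,1)$. Let each node join each community independently with probability $p$, conditioned on joining at least one. As $K\to\infty$,
$$\Pr(\text{the SNMF is unique for almost all weights})\to\begin{cases}1,& p\le\frac12\text{ and }n\ge CK^3/p,\\ 0,& p>\frac12\text{ and }n\le e^{(p-1/2)^2K}.\end{cases}$$

## 3 Provably consistent inference without pure nodes

The pattern alone cannot give stability under noise, because a positive weight may be arbitrarily small. We use the following small-ball condition, in the spirit of [21]. Here $\gamma$ is the separation constant of the support law.

**Definition 3.1.** Let $0<\omega\le1$. A nonnegative matrix $U$ with rows $u_i$ is *$\omega$-spread* if, for every $a\in[K]$ and $q\in\mathbb R^K$, at most $\gamma n/16$ members $i$ of $a$ satisfy $|u_iq|<\omega|q_a|$.

In words, no linear function of the other memberships predicts the membership in $a$ to within $\omega$ on many members of $a$. A small random perturbation of adversarial weights is enough to ensure this.

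**Lemma 3.1.** Fix any pattern of nonempty sets, with $n\ge32K/\gamma$.

(a) For almost every choice of weights, the matrix is $\omega$-spread for some $\omega>0$.

(b) Let $G$ have this pattern, with independent weights in $(0,1]$ whose densities are bounded by $\phi$. Normalize its rows to obtain $\Theta$. With probability at least $1-K2^{-\gamma n/16}$, $\Theta$ is $\omega$-spread for $\omega=c\gamma^2/(K^2\phi)$.

The estimator is ordinary SNMF followed by a rescaling.

> **Algorithm 1.** *Input:* $A$ and $K$.
> 1. Find $\hat W\ge0$ of size $n\times K$ minimizing $\|A-\hat W\hat W^T\|_F$.
> 2. Compute $\hat v=\hat W^{\dagger}\mathbf 1$, where $\dagger$ denotes the pseudoinverse.
> 3. Return $\hat\Theta=\hat W\mathrm{diag}(\hat v)$ and $\hat\rho\hat\beta_a=\hat v_a^{-2}$.

**Theorem 3.2 (Consistency).** Draw the pattern as in Theorem 2.2(a). With probability at least $1-e^{-H}$, it has the following property. Let $\Theta$ be any $\omega$-spread membership matrix with this pattern. Suppose $\rho n\ge\log n$ and
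$$\zeta:=\frac{K^{7/2}}{\gamma^{3/2}\,\omega^5\,\beta_{\min}^{5/2}\sqrt{\rho n}}\le c .$$
Then, with probability at least $1-n^{-3}$ over $A$, and after relabeling the communities,
$$\frac{\|\hat\Theta-\Theta\|_F}{\|\Theta\|_F}\le C\zeta,\qquad\max_a\left|\frac{\hat\rho\hat\beta_a}{\rho\beta_a}-1\right|\le C\zeta .$$

**Remark 3.1.** Step 1 is a global optimization. For fixed $K$ it can be replaced by a polynomial-time step with the same guarantee. Let $ZZ^T$, with $Z$ of size $n\times K$, be the best positive semidefinite approximation of $A$ of rank at most $K$. Choose $\hat O$ minimizing $\|(ZO)_-\|_F$ over an $n^{-1/2}$-net of the orthogonal group, and set $\hat W=(Z\hat O)_+$. We do not claim a running time polynomial in $K$.

## 4 Analysis

Every SNMF has the form $WQ$ with $Q$ orthogonal, whatever the rank of $W$. Nonnegative vectors are orthogonal exactly when their supports are disjoint. Hence the nodes that use a given column of $WQ$ have pairwise intersecting supports. This is the familiar clique-cover constraint on completely positive factorizations [4], and it says nothing when $P>0$.

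Our approach is to apply the constraint to nodes that are *not in the network*. For each $Q$ we consider all the supports that could be given weights compatible with $Q$. We show that few families of supports arise in this way. A family that contains the sample must therefore contain most sets, and these include many disjoint pairs.

**Counting the families.** The passage from a sample to most sets is the Occam argument of learning theory [6]. We combine it with sign-pattern counting, as in [12].

**Lemma 4.1.** Let $M(t)$ be a $D\times N$ matrix whose entries are affine in $t\in\mathbb R^v$, and let $1\le r\le D\le N$. For $R\subseteq[D]$ with $|R|\le r$, put
$$\Sigma_t(R)=\{\mathrm{sign}(yM(t)):\ \mathrm{supp}(y)\subseteq R\}.$$
As $t$ varies, there are at most $\exp(Cvr\log(eN/r))$ distinct maps $\Sigma_t$.

**Rotations that accept most supports.** For an orthogonal $Q$, a *witness* for $S$ is a vector $w\ge0$ with support exactly $S$ and $wQ\ge0$. Let $\mathcal U(Q)$ be the family of $s$-sets that have a witness. Let $\mathcal E(Q)$ be the family of $s$-sets that have a witness with $wQ\ne w$.

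**Lemma 4.2.** Let $s\ge2$ and $2s<K$, and let $\mu$ be uniform on $s$-sets. For every orthogonal $Q$ there is a permutation matrix $\Pi$ with
$$\mu(\mathcal E(Q\Pi))\le C\kappa^2K^2\,\bigl(1-\mu(\mathcal U(Q))\bigr).$$

The proof compares two classical bounds. By the Erdős–Ko–Rado theorem, the supports of the vectors $wQ$ have average size at most $s$. By the LYM inequality, their average size is at least nearly $s$. Both are therefore almost tight, which forces each new community to be almost an old one.

**An error bound.** For spread weights, an almost nonnegative rotation is almost a permutation.

**Lemma 4.3.** Let $m\ge K$. Draw $n\ge CKms\log(em/s)/\gamma$ independent supports from a $\gamma$-separating law on sets of size at most $s$. With probability at least $1-e^{-H}$, the following holds simultaneously for all $\omega$, $U$ and $Q$.

Let $U$ be $\omega$-spread, with this pattern and row sums at most $1$. Let $Q$ be $K\times m$ with $QQ^T=I$, and put $\delta=4\|(UQ)_-\|_F/\sqrt{\gamma n}$. Then:

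(a) $\sigma_{\min}(U)\ge\omega\sqrt{\gamma n/(8K)}$.

(b) $|Q_{aj}Q_{bj}|\le2\sqrt m\,\delta/\omega^2$ for all $a\ne b$ and all $j$.

(c) If $m=K$, then $\|Q-\Pi\|\le16K^{3/2}\delta/\omega^3$ for some permutation matrix $\Pi$.

## 5 Conclusions

The pure node condition is the case $s=1$ of a family of conditions that make SNMF unique whatever the weights. This family extends exactly as far as half of the communities. Below that point polynomially many random nodes suffice, apart from exceptional rows or weights that cannot be avoided. Above it no number of nodes suffices.

We have not determined the optimal powers of $K$. It also remains open whether the factorization can be computed in time polynomial in $K$ when the weights are adversarial.

# Appendix

We write $\mathcal S_a$ for the family of allowed supports that contain $a$.

## A Counting the families

*Proof of Lemma 4.1.* Fix $R$. The minors of $M(t)$ with rows in $R$ identify a maximal independent subset of these rows. The signs of the maximal minors of that subset determine the sign vectors of its row space, since the chirotope of an oriented matroid determines its covectors [5, Chapter 3].

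So $\Sigma_t$ is determined by the signs of the minors of order at most $r$. These are at most $L=(eN/r)^{2r}$ polynomials of degree at most $r$ in $v$ variables. By Warren's theorem, in the form that allows zero signs [24, 2], they have at most $(8erL)^v$ sign patterns. ∎

## B Uniqueness for all weights

In this section $\mu$ is uniform on $s$-sets, with $s\ge2$ and $2s<K$. A family is *intersecting* if no two of its sets are disjoint.

**Lemma B.1** ([11]; Theorem 1.2 of [9] with $\ell=1$ and $\beta=0$). An intersecting family $\mathcal F$ of $s$-sets has $\mu(\mathcal F)=(1-\alpha)s/K$ for some $\alpha\ge0$. If $\alpha\le c/\kappa$, then $\mu(\mathcal F\,\triangle\,\mathcal S_a)\le C\kappa\alpha s/K$ for some $a$.

*Proof of Lemma 4.2.* Write $\mathcal U=\mathcal U(Q)$ and $\epsilon=1-\mu(\mathcal U)$. We may assume $\epsilon\le c_0/(\kappa K^2)$ for a small constant $c_0$, since otherwise the claim is trivial.

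For $S\in\mathcal U$, let $T(S)$ be the union of the supports of $wQ$ over all witnesses $w$ for $S$. A sum of witnesses is a witness, so a single witness attains $T(S)$. Since $Q$ preserves inner products,
$$S\cap S'=\emptyset\iff T(S)\cap T(S')=\emptyset\qquad(S,S'\in\mathcal U).\tag{1}$$

*Step 1: most of the sets $T(S)$ form an antichain.* Let $\mathcal V$ consist of those $S\in\mathcal U$ whose complement is a union of members of $\mathcal U$. Draw $S$ uniformly, order its complement at random, and cover the complement by $\lceil(K-s)/s\rceil\le K/s$ windows of $s$ consecutive elements. Each window is a uniform $s$-set, so
$$\epsilon_1:=1-\mu(\mathcal V)\le(1+K/s)\epsilon\le2K\epsilon/s .$$

Let $S,S'\in\mathcal V$ be distinct. Choose $a\in S\setminus S'$, and choose $S''\in\mathcal U$ that contains $a$ and avoids $S'$. By (1), $T(S'')$ meets $T(S)$ but not $T(S')$. Hence $T(S)\not\subseteq T(S')$.

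*Step 2: these sets are large on average.* The LYM inequality states that an antichain in $[K]$ satisfies $\sum_T\binom K{|T|}^{-1}\le1$. With $h(t)=\binom Ks/\binom Kt$, it gives
$$\mathbb E\bigl[1_{\mathcal V}\,h(|T(S)|)\bigr]\le1 .$$
The sequence $h$ is log-convex, hence convex. Also $h(s)=1$ and $h(s-1)=1+\lambda$, where $\lambda=(K-2s+1)/s\ge2/s$. Thus $h(t)\ge1+\lambda(s-t)$ for all integers $0\le t\le K$. It follows that
$$\mathbb E\bigl[1_{\mathcal V}\,|T(S)|\bigr]\ge s(1-\epsilon_1)-\epsilon_1/\lambda\ge s(1-\tfrac32\epsilon_1).\tag{2}$$

*Step 3: supports are usually preserved.* Let $\mathcal F_j=\{S\in\mathcal V:j\in T(S)\}$. By (1) this family is intersecting, so $\mu(\mathcal F_j)=(1-\alpha_j)s/K$ with $\alpha_j\ge0$. The left side of (2) equals $\sum_j\mu(\mathcal F_j)$. Therefore
$$\sum_j\alpha_j\le\tfrac32K\epsilon_1\le3K^2\epsilon/s\le3c_0/\kappa .$$
Lemma B.1 applies to each $\mathcal F_j$ and gives a center $a_j$. Put
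$$\mathcal G=\bigl\{S\in\mathcal V:\ T(S)=\{j:a_j\in S\}\bigr\}.$$
Then
$$\epsilon_2:=1-\mu(\mathcal G)\le\epsilon_1+\sum_j\mu(\mathcal F_j\,\triangle\,\mathcal S_{a_j})\le C\kappa K\epsilon .$$

Fix $a$, and draw $(S,S')$ uniformly among pairs of $s$-sets with $S\cap S'=\{a\}$. Each marginal is uniform on $\mathcal S_a$. For small $c_0$ we have $2\epsilon_2K/s<1$, so some such pair has both sets in $\mathcal G$. By (1), $a=a_j$ for some $j$.

Thus $j\mapsto a_j$ is a permutation. Replace $Q$ by the corresponding $Q\Pi$, so that $T(S)=S$ for all $S\in\mathcal G$. This does not change the witnesses.

*Step 4: weights are usually preserved.* For each $S\in\mathcal G$ fix a witness $w_S$, with $w_SQ\ne w_S$ if $S\in\mathcal E(Q)$. The vector $x_S=w_SQ$ is nonnegative and supported in $S$. For $S\in\mathcal S_a$ define
$$g_a(S)=\begin{cases}\mathrm{sign}\bigl(x_S(a)-w_S(a)\bigr),&S\in\mathcal G,\\0,&S\notin\mathcal G.\end{cases}$$

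Take the random pair from Step 3. If both sets lie in $\mathcal G$, preservation of inner products gives
$$x_S(a)\,x_{S'}(a)=w_S(a)\,w_{S'}(a)>0,$$
so $g_a(S)=-g_a(S')$. If either set is outside $\mathcal G$, then $|g_a(S)+g_a(S')|\le1$. Hence
$$\mathbb E\bigl(g_a(S)+g_a(S')\bigr)^2\le2\mu(\mathcal G^c\mid\mathcal S_a).$$

After deleting $a$, the pair is a uniform edge of the Kneser graph on the $(s-1)$-subsets of $K-1$ points. The least eigenvalue of this graph, divided by its degree, is $-(s-1)/(K-s)$ [18]. So
$$\mathbb E\bigl(g_a(S)+g_a(S')\bigr)^2\ge2\,\frac{K-2s+1}{K-s}\,\mathbb E g_a^2\ge\frac2\kappa\,\mu(g_a\ne0\mid\mathcal S_a).$$

Together these give $\mu\{S\in\mathcal S_a:g_a(S)\ne0\}\le\kappa\,\mu(\mathcal S_a\setminus\mathcal G)$. Every set in $\mathcal E(Q)\cap\mathcal G$ has some $g_a\ne0$. Summing over $a$, we obtain
$$\mu(\mathcal E(Q))\le(1+\kappa s)\epsilon_2\le C\kappa^2K^2\epsilon .\qquad∎$$

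*Proof of Theorem 2.1.* Write $X=WQ$ with $Q$ orthogonal. Each row $w_i$ of $W$ is a witness for $S_i$.

(a) Here $\mu(\mathcal U(Q))=1$, so Lemma 4.2 gives $\mathcal E(Q\Pi)=\emptyset$. Thus $Q\Pi$ fixes every row whose support has size $s$.

These rows span $\mathbb R^K$. To see this, take $q\ne0$. Since $K>2s$, one of $\pm q$ is nonnegative and not identically zero on some $s$-set. The row with that support is not orthogonal to $q$. Hence $Q\Pi=I$.

(b) Both $\mathcal U(Q)$ and $\mathcal E(Q)$ can be read from the sign vectors of $w\,[\,I,\ Q,\ Q-I\,]$, for $w$ supported on $s$-sets. By Lemma 4.1 with $v=K^2$, $r=s$ and $N=3K$, there are at most $e^{C_1H}$ families of each kind.

A fixed family that omits mass more than $(C_1+1)H/n$ contains the whole sample with probability at most $e^{-(C_1+1)H}$. So, with probability at least $1-e^{-H}$, every $\mathcal U(Q)$ that contains the sample omits mass at most $(C_1+1)H/n$. For each such $Q$, Lemma 4.2 gives $\Pi$ with
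$$n\,\mu(\mathcal E(Q\Pi))\le m_0:=C_2\kappa^2K^2H,$$
where we take $C_2\ge C_1+1$.

By the Chernoff bound, a fixed family of mass at most $m_0/n$ contains $6m_0$ or more of the $S_i$ with probability at most $2^{-6m_0}\le e^{-(C_1+1)H}$. A second union bound excludes this for all such families $\mathcal E(\cdot)$, except with probability $e^{-H}$. Finally, $w_iQ\Pi\ne w_i$ implies $S_i\in\mathcal E(Q\Pi)$. ∎

## C Uniqueness for almost all weights

*Proof of Lemma 4.3.* For a $K\times m$ matrix $Q$, an index $j$ and reals $\delta,\tau$, let $\mathcal F(Q,j,\delta,\tau)$ be the family of sets $S$ with $|S|\le s$ for which some $w$ satisfies
$$w\ge0,\quad\mathrm{supp}(w)\subseteq S,\quad\|w\|_1\le1,\quad wQ\ge-\delta,\quad(wQ)_j\ge\tau .\tag{3}$$
Homogenize (3) with one extra variable $y>0$. Its solvability is then determined by the sign vectors of the $K+m+3$ linear forms
$$w_a,\qquad y,\qquad y-\sum_a w_a,\qquad(wQ)_k+\delta y,\qquad(wQ)_j-\tau y .$$
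By Lemma 4.1 with $v=Km+2$ and $r=s+1$, there are at most $\exp(CKms\log(em/s))$ such families.

A binomial variable with mean at least $\gamma n/2$ is at most $\gamma n/4$ with probability at most $e^{-\gamma n/16}$. Hence, with probability at least $1-e^{-H}$, every such family $\mathcal F$ and every $a$ satisfy
$$\mu(\mathcal S_a\setminus\mathcal F)\ge\gamma/2\ \Longrightarrow\ \#\{i:S_i\in\mathcal S_a\setminus\mathcal F\}>\gamma n/4 .\tag{4}$$
The rest of the proof is deterministic. The empty family is of the above form, and separation gives $\mu(\mathcal S_a)\ge\gamma$. So each community has more than $\gamma n/4$ members.

(a) A unit vector $q$ has a coordinate with $|q_a|\ge K^{-1/2}$. At least $\gamma n/8$ members of $a$ then have $|u_iq|\ge\omega/\sqrt K$.

(b) By the choice of $\delta$, at most $\gamma n/16$ rows of $UQ$ have an entry below $-\delta$. Let $q$ be column $j$ of $Q$, and put $\tau_a=\omega|q_a|$ and $\tau_b=\omega|q_b|$. Suppose that $\tau_a\tau_b>2\sqrt m\,\delta$. Both numbers are at most $1$, so both exceed $\delta$.

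All but $\gamma n/8$ members $i$ of $a$ satisfy both $u_iQ\ge-\delta$ and $|u_iq|\ge\tau_a$. For these members $u_iq\ge\tau_a$, so $S_i$ belongs to $\mathcal F_a:=\mathcal F(Q,j,\delta,\tau_a)$. By (4), $\mu(\mathcal S_a\setminus\mathcal F_a)<\gamma/2$. The same holds for $b$.

Now draw the disjoint pair $(S,S')$ of Definition 2.3. Each of the events $S\notin\mathcal F_a$ and $S'\notin\mathcal F_b$ has probability less than $1/2$. So there are disjoint sets $S\in\mathcal F_a$ and $S'\in\mathcal F_b$.

Let $w,w'$ be the corresponding solutions of (3), and put $x=wQ$ and $x'=w'Q$. Both have Euclidean norm at most $1$ and entries at least $-\delta$. Therefore
$$0=\langle w,w'\rangle=\langle x,x'\rangle\ge\tau_a\tau_b-\delta(\|x\|_1+\|x'\|_1)\ge\tau_a\tau_b-2\sqrt m\,\delta>0,$$
a contradiction.

(c) Put $\eta=2\sqrt K\delta/\omega^2$. The claim is that $\|Q-\Pi\|\le8K\eta/\omega$. This is trivial if $K\eta>\omega/4$, so assume $K\eta\le\omega/4$.

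Let $q$ be a column of $Q$, and let $q_a$ be its largest entry in absolute value. By (b), $q_a^2(1-q_a^2)\le K\eta^2$. Since $q_a^2\ge1/K$, we get $1-q_a^2\le K^2\eta^2\le1/16$. Using the same inequality again gives $1-q_a^2\le\frac{16}{15}K\eta^2$. Hence
$$\|q-\mathrm{sign}(q_a)e_a\|\le\sqrt{3K}\,\eta<\omega/2 .$$
Different columns have different indices $a$, because the rows of $Q$ have unit norm.

Spreadness, applied to $e_a$, shows that some member $i$ of $a$ has both $U_{ia}\ge\omega$ and $u_iq\ge-\delta$. If $q_a<0$, then $u_iq<-\omega/2$, which is impossible since $\delta\le\eta\le\omega/8$. So all the signs are positive, and $\|Q-\Pi\|_F\le\sqrt3K\eta$. ∎

*Proof of Lemma 3.1.* (a) Fix $a$ and a set $J$ of $K$ members of $a$. All $K$ entries of $W(J,a)$ are free weights. So for almost every $W$, this vector lies outside the span of the other $K-1$ columns of $W(J,:)$.

Choose $\omega\in(0,1]$ no larger than any of these finitely many distances to the span, measured in the maximum norm. For any $q$, at most $K-1\le\gamma n/16$ members of $a$ then have $|w_iq|<\omega|q_a|$.

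(b) Fix $a$, condition on the other columns of $G$, and let $\ell=\lfloor\gamma n/16\rfloor+1\ge2K$. The row sums of $G$ are at most $K$. So if spreadness fails at $a$, there are a set $J$ of $\ell$ members of $a$ and a vector $z$ in the span of the other columns such that $|G_{ia}-z_i|<K\omega$ on $J$.

Among the rows of $G(J,[K]\setminus a)$, choose a basis $J_0$ of largest volume. Then $|J_0|\le K-1$. By Cramer's rule, every row $i$ is a combination of the basis rows with coefficients $|c_{ik}|\le1$. It follows that
$$\Bigl|G_{ia}-\sum_{k\in J_0}c_{ik}G_{ka}\Bigr|<K^2\omega\qquad(i\in J\setminus J_0).$$
Take $\omega$ with $2K^2\omega\phi=(\gamma/(32e))^2$. For fixed $J$, the displayed event has probability at most $(2K^2\omega\phi)^{\ell/2}$. There are at most $\binom n\ell\le(16e/\gamma)^\ell$ choices of $J$. The failure probability at $a$ is thus at most $2^{-\ell}$. ∎

*Proof of Theorem 2.2.* Divide $W$ by its largest row sum to obtain $U$. By Lemma 3.1(a), for almost every $W$ this matrix is $\omega$-spread for some $\omega>0$. By Lemma 4.3(a) it has rank $K$. Consequently any $X$ with $XX^T=P$ equals $WQ$ with $QQ^T=I$. If $X\ge0$, then $\delta=0$.

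Part (a) now follows from Lemma 4.3(c).

For (b), suppose a column $q_1$ of $Q$ has two nonzero entries. By Carathéodory's theorem for cones, $I-q_1q_1^T=\sum_{j\ge2}c_jq_jq_j^T$ with $c_j\ge0$ and at most $K(K+1)/2\le K^2-1$ nonzero coefficients. Form a $K\times K^2$ matrix $Q'$ from $q_1$, the corresponding columns $\sqrt{c_j}\,q_j$, and zero columns. Then $Q'Q'^T=I$ and $UQ'\ge0$. This contradicts Lemma 4.3(b) with $m=K^2$. ∎

## D Sharpness of the threshold

*Proof of Theorem 2.3.* (a) Let $t_a=2\pi a/K$. The vector $\mathbf 1$ and the vectors $(\cos kt_a)_a$ and $(\sin kt_a)_a$, for $0<k<K/2$, are mutually orthogonal. The two vectors with the same $k$ have equal norm.

Let $Q$ rotate the $k$th of these planes through the angle $k\pi/K$, and act as the identity on the orthogonal complement of the planes. With the appropriate orientations, $Q$ is orthogonal, fixes $\mathbf 1$, and satisfies
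$$\bigl(f(t_a)\bigr)_a\,Q=\bigl(f(t_a+\pi/K)\bigr)_a$$
for every real trigonometric polynomial $f$ of degree less than $K/2$.

Now take
$$f_i(t)=\prod_{b\notin S_i}\bigl(1-\cos(t-t_b)\bigr).$$
This polynomial has degree $K-|S_i|<K/2$. It is nonnegative and vanishes only at the points $t_b$ with $b\notin S_i$. Let $w_i$ be $(f_i(t_a))_a$, normalized to sum to $1$. Then $w_i$ has support $S_i$, while $w_iQ$ is strictly positive and also sums to $1$. The condition $WQ>0$ is open in the weights.

(b) Let row $i$ of $X$ be uniform on the complement $S_i^c$. Since $K=2s$, we have $|S_i\cap S_j|=|S_i^c\cap S_j^c|$, so $XX^T=WW^T$.

Under a fixed permutation of the communities, row $i$ agrees only if $S_i$ is mapped onto its complement. Such a set must alternate along each cycle of the permutation, so there are at most $2^s$ of them. This is a fraction at most $2^s/\binom{2s}s\le2/3$ of all $s$-sets, which proves the first claim. The second follows from Hoeffding's inequality and a union bound over permutations.

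(c) Let $L$ and $R$ be the two parts of $S_1$, and put $q=1_L/|L|-1_R/|R|$. For $i\ge2$, $q$ takes both signs on $S_i$. So there is a probability vector $w_i$ with support $S_i$ that is orthogonal to $q$.

For small $t>0$, the two vectors $w_1=1_{S_1}/|S_1|\pm tq$ are probability vectors with support $S_1$. They have the same norm and the same inner products with all other rows, so they give the same $P$. A permutation relating the two factors would preserve the members of each community, and would therefore be the identity. ∎

*Proof of Corollary 2.4.* For $p\le1/2$, apply Theorem 2.2(a) with $\gamma=p/2$ and $s=K$. For $p>1/2$, Hoeffding's inequality shows that all $|S_i|$ exceed $K/2$ with probability at least $1-ne^{-2(p-1/2)^2K}$. Also $S_1\ne[K]$ with probability tending to one. Apply Theorem 2.3(a). ∎

## E Consistency of inferred parameters

**Lemma E.1** (Theorem 5.2 of [17]). If $\max_{i,j}P_{ij}\le\rho$ and $\rho n\ge\log n$, then $\|A-P\|\le C\sqrt{\rho n}$ with probability at least $1-n^{-3}$.

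The convention on self-loops changes this norm by at most $1$.

**Lemma E.2** (Lemma 5.4 of [22]). If $U,V\in\mathbb R^{n\times K}$ and $U$ has rank $K$, then some orthogonal $Q$ satisfies
$$\|V-UQ\|_F^2\le\frac{\|VV^T-UU^T\|_F^2}{2(\sqrt2-1)\,\sigma_{\min}(U)^2}.$$

*Proof of Theorem 3.2.* Work on the events of Lemma 4.3, with $m=K$, and Lemma E.1. Put $U=\Theta B^{1/2}$ and $\hat U=\hat W/\sqrt\rho$. The matrix $U$ has row sums at most $1$ and is $\omega_0$-spread, with $\omega_0=\omega\sqrt{\beta_{\min}}$.

The matrix $E=\hat W\hat W^T-P$ has rank at most $2K$. Since the loss of $\hat W$ is at most that of $W$,
$$\|E\|_F^2\le2\langle A-P,E\rangle\le C\sqrt{K\rho n}\,\|E\|_F .$$
Lemmas E.2 and 4.3(a) now give an orthogonal $Q$ with
$$\|\hat U-UQ\|_F\le\Delta:=\frac{CK}{\omega_0\sqrt{\gamma\rho}} .\tag{5}$$

Because $\hat U\ge0$, we have $\|(UQ)_-\|_F\le\Delta$. Apply Lemma 4.3(c), use $\|U\|_F\le\sqrt n$, and relabel the columns of $\hat U$. This gives
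$$\|\hat U-U\|_F\le\Delta+\frac{64K^{3/2}\Delta}{\omega_0^3\sqrt\gamma}\le\frac{CK^{5/2}}{\gamma\,\omega_0^4\sqrt\rho}.$$

Let $Y=\hat UB^{-1/2}$. By Lemma 4.3(a) applied to $\Theta$,
$$\frac{\sqrt K\,\|Y-\Theta\|_F}{\sigma_{\min}(\Theta)}\le C\zeta .$$
For $\zeta\le c$ this implies $\sigma_{\min}(Y)\ge\sigma_{\min}(\Theta)/2$. Put $z=Y^\dagger\mathbf 1$. Since $\Theta\mathbf 1=\mathbf 1$, we have $z-\mathbf 1=Y^\dagger(\Theta-Y)\mathbf 1$, and so $\|z-\mathbf 1\|\le C\zeta$.

Finally, $z_a=\hat v_a\sqrt{\rho\beta_a}$. Hence $\hat\Theta=Y\mathrm{diag}(z)$ and $\hat\rho\hat\beta_a/(\rho\beta_a)=z_a^{-2}$, and both bounds follow. ∎

*Proof of Remark 3.1.* The loss of $Z$ is at most that of $W$. So the proof of (5) gives $\|Z-WQ\|_F\le\sqrt\rho\,\Delta$ for some orthogonal $Q$. The net contains a matrix $O$ with $\|QO-I\|\le n^{-1/2}$, and for it $\|(ZO)_-\|_F\le\sqrt\rho\,(\Delta+1)$. Therefore
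$$\|(Z\hat O)_+-WQ\hat O\|_F\le\sqrt\rho\,(2\Delta+1).$$
This is (5) with a larger constant, and the rest of the proof is unchanged. The net can be taken to have $n^{O(K^2)}$ points. ∎
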